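\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\OO}{\mathcal O}

\title{A threshold degree for the complexity of regularized spline extension on general bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spline extension fits a function on a bounded domain by least squares, using $N$ tensor product B-splines of degree $p$ on a surrounding box and a regularization parameter $\eps$. We show that the complexity of this problem changes abruptly at $p\approx\log(1/\eps)/\log(\pi/2)$. From this degree onwards, the problem with $M$ Cartesian samples can be solved in $\OO(Mp^{2d}+Np^{4d})$ operations, in any fixed dimension $d$ and without assumptions on the domain. At the threshold this is linear up to powers of $\log(1/\eps)$. If the degree is at most a fixed fraction, less than one, of the threshold, and in particular if it is constant, then general linear systems with polynomially bounded entries and solutions reduce to the problem with arbitrary data and oversampling factor two. A nearly linear algorithm for all planar domains would solve dense systems in almost quadratic time. One for small smooth perturbations of a single convex body in dimension $d\ge3$ would solve systems with $\nu$ non-zero entries in $\nu^{d/(d-2)+o(1)}$ operations, which is subquadratic if $d\ge5$. The threshold degree is also accurate: under a cone condition, and with oversampling proportional to $p$, analytic functions are approximated uniformly to $\OO(\eps\log^d(1/\eps))$ from $\OO(\log^2(1/\eps))$ samples per direction.
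\end{abstract}

\noindent\textbf{Keywords}\, function approximation, frames, B-spline, regularization, oversampling, computational complexity\\

\noindent\textbf{Mathematics Subject Classification (2020)}\, 65D07, 65D15, 65F22, 65Y20, 68Q17

\section{Introduction}

A basis on a box can be used on any subset $\Omega$ of that box, however complicated. The price is redundancy. The least squares problem on $\Omega$ is ill-conditioned and has to be regularized at some small level $\eps$~\cite{frames}. A truncated singular value decomposition (SVD) does this at a cost that is cubic in the number $N$ of basis functions, and the standard bound for conjugate gradients allows for about $1/\eps$ iterations. One would like a cost that is linear in $N$ and polylogarithmic in $1/\eps$.

For Fourier series on planar domains, Matthysen and Huybrechs obtained a complexity of $\OO(N^2\log^2N)$~\cite{fourier}. Their method grew into the AZ algorithm~\cite{az}, which solves $Ax\approx b$ using a second matrix $Z$ for which $A-AZ^*A$ has low rank. Copp\'e and Huybrechs~\cite{splines} applied it to B-splines on a Cartesian grid. For fixed degree, and for domains with a boundary of dimension $d-1$, they proved a complexity of $\OO(N^{3(d-1)/d})$ in dimension $d>1$. They observed nearly linear timings with sparse solvers in up to three dimensions, and left their explanation open. A fixed degree also limits the convergence rate to an algebraic one. This suggests that one has to choose between a low degree for speed and a high degree for accuracy.

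In this paper we show that, for general domains and dimensions, high degrees are the easy ones. The relevant quantity is the size $\theta=(2/\pi)^{p+1}$ of the Fourier transform of the B-spline at the Nyquist frequency. If $\theta\le\eps$, then the regularized problem is local on every domain, and it can be solved at a cost per sample and per basis function that is polynomial in $p$. If $\theta\ge\eps^\alpha$ for a fixed $\alpha<1$, then the domain can be used to encode a general linear system with polynomially bounded entries and solution. The second statement is a reduction, and it concerns arbitrary data on a grid that is oversampled by a factor of two. It rules out nearly linear algorithms for all planar domains, or for uniformly smooth domains in five or more dimensions, unless general linear systems can be solved much faster than is known. The constant $2/\pi$ is the same in both statements.

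Most work on trimmed splines removes the ill-conditioning by modifying the basis, as with WEB-splines~\cite{hollig} or the normalized and selected B-splines of~\cite{reif}. We keep the unmodified frame, as in~\cite{splines}. The closest precedent for the relation $\theta\approx\eps$ concerns Gaussian radial basis functions, whose width is matched to the regularization level in~\cite{rbf} for reasons of accuracy. The AZ algorithm for that problem has quadratic cost in the plane~\cite{zhou}, and overlapping local solves were found experimentally to scale linearly for Gaussian interpolation in~\cite{petrbf}. The idea that a structured class of matrices can be as hard as general ones is taken from Kyng and Zhang~\cite{kyng}, who proved this for trusses and several other classes. In our setting the matrix entries are fixed, and the only freedom is to keep or delete a row.

We collect three properties of univariate splines in \S\ref{s:splines}, with proofs in Appendix~\ref{app}. The approximation problem and the main result, Theorem~\ref{thm:main}, are formulated in \S\ref{s:scheme}. In \S\ref{s:fast} we prove locality and derive an algorithm. It amounts to a banded matrix $Z$ for which $A-AZ^*A$ has numerical rank zero. We also show unconditionally that a stable matrix of this kind may need a bandwidth of order $\theta/\eps$. The reduction from general linear systems is the subject of \S\ref{s:hard}. In \S\ref{s:accuracy} we prove that the threshold degree gives stable, root-exponential convergence for analytic functions, on domains with a cone condition and with oversampling proportional to the degree.

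\section{B-splines near the Nyquist frequency}\label{s:splines}

Let $\beta$ be the centred B-spline of degree $p\ge1$ and put $m=p+1$. Its support is $[-\frac m2,\frac m2]$, and we write
\[
\hat\beta(\omega)=\int_\R\beta(t)e^{-i\omega t}\,dt=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^m,\qquad \theta=\hat\beta(\pi)=\Big(\frac2\pi\Big)^m.
\]
The function $\beta$ is even, non-negative and non-increasing on $[0,\infty)$, and its integer translates sum to one~\cite{schoenberg}. In particular, $\beta(0)\ge\beta(\frac12)\ge1/m$. A spline is a function $s=\sum_lc(l)\beta(\cdot-l)$. It satisfies $\|s^{(j)}\|_\infty\le2^j\|c\|_\infty$ for $j\le p$. Throughout, $\star$ denotes convolution, norms without subscript are Hilbert space norms, and $C$ denotes constants that depend only on the dimension unless stated otherwise.

\paragraph{Multiplication by exponentials.} The product of a spline and a slowly varying exponential is a spline up to an error proportional to $\theta$.

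\begin{theorem}\label{thm:twist}
For real $a$ with $|a|\le1/m$ there is an operator $M_a$ on $\ell^2(\Z)$ with $\|M_a\|\le Cm|a|$ such that
\[
(R_ac)(t)=\sum_lc(l)\big(e^{a(t-l)}-1\big)\beta(t-l)-\sum_l(M_ac)(l)\,\beta(t-l)
\]
satisfies $\|R_ac\|_{H^1(\R)}\le Cm|a|\,\theta\,\|c\|$.
\end{theorem}

\paragraph{Sampling at half-integers.} By symmetry, $\sum_k(-1)^k\beta(k+\frac12)=0$. This zero also appears in the analysis of discrete duals in~\cite[Appendix B]{splines}. It implies that $\beta(k+\frac12)=h(k)+h(k+1)$ for a finite rational sequence $h$. The entries of $h$ are alternating partial sums of the samples, so $\|h\|_1\le m$. We call
\[
u(k)=(-1)^k(h\star c)(k)
\]
the \emph{amplitude} of the spline $s$ with coefficients $c$. It satisfies
\begin{equation}\label{eq:half}
s(k+\tfrac12)=(-1)^k\big(u(k)-u(k+1)\big).
\end{equation}
Thus, a spline that vanishes at consecutive half-integers transports one number, its amplitude, over any distance. This number can be read off at the integers.

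\begin{theorem}\label{thm:amplitude}
The sequence $h$ has a convolution inverse $h^{-1}$, of norm at most $4/\theta$ on $\ell^2(\Z)$. There is a sequence $\chi$ such that every spline with bounded coefficients satisfies
\begin{equation}\label{eq:int}
s(k)=(-1)^k(\chi\star u)(k).
\end{equation}
Moreover, $|\chi(k)|+\theta|h^{-1}(k)|\le Ce^{-|k|/(Cm^2)}$, and
\[
\rho:=\sum_k\chi(k)=\frac{\sum_k(-1)^k\beta(k)}{\sum_k(-1)^kh(k)}\quad\text{satisfies}\quad\frac1{Cm}\le\rho\le C.
\]
\end{theorem}

\paragraph{One-sided splines.} Finally, we need a spline that is large at one point of the grid $\frac12\Z$ and small at all earlier ones. A multiple of a single B-spline does this with a coefficient $2^pp!$, which is too large for our purposes.

\begin{theorem}\label{thm:onesided}
For every $C_0\ge1$ there are $\kappa,\eta_0\in(0,1)$ with the following property. If $0<\eta<\eta_0$ and $m\le C_0\log(1/\eta)$, then there are $t_*\in\{0,\frac12\}$ and a spline $\psi$ with coefficients bounded by $1/\eta$ such that
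\[
\psi(t_*)=1,\qquad|\psi(t)|\le\eta^\kappa\quad\text{for all }t\in\tfrac12\Z\text{ with }t<t_*.
\]
\end{theorem}

\section{The approximation scheme}\label{s:scheme}

\subsection{Discretization}

We measure lengths in units of the knot spacing, and distances in the maximum norm. The bounding box is $\Xi=[0,n]^d$ with $n\ge m$, and $N=n^d$. Put
\[
\phi_l(t)=\prod_{i=1}^d\beta(t_i-l_i),\qquad Tx=\sum_lx(l)\phi_l,
\]
and let $\mathcal I\subset\Z^d$ consist of the $\OO(N)$ indices at distance less than $m/2$ from $\Xi$.

Let $\Omega\subset\Xi$ be compact. In the \emph{discrete problem} with integer oversampling factor $q$, the data are given at the $M$ points of $X=\Omega\cap q^{-1}\Z^d$, and $\mu$ is the measure that assigns mass $q^{-d}$ to each of them. In the \emph{continuous problem}, $\mu$ is Lebesgue measure on $\Omega$. In both cases
\begin{equation}\label{eq:mu}
\mu\big(k+[0,1)^d\big)\le1,\qquad k\in\Z^d.
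\end{equation}
We define $A:\ell^2(\mathcal I)\to L^2(\mu)$ by $Ax=Tx$. If $\Omega$ keeps a distance $m$ from $\partial\Xi$, these are the periodic least squares problems of~\cite{splines}, up to normalization and zero columns. Since
\begin{equation}\label{eq:cells}
\sum_{j\in\Z}\max_{[j,j+1]}\beta=1+\beta(0)\le2
\end{equation}
and $|Tx|^2\le\sum_l|x(l)|^2\phi_l$, we have $\|A\|^2\le2^d$.

\subsection{Regularization}

For $0<\eps\le\frac12$ and data $b\in L^2(\mu)$, let
\[
J(x)=\|Ax-b\|^2+\eps^2\|x\|^2.
\]
We call $x$ an \emph{$\eps$-solution} if $J(x)\le2\min J$. This includes the SVD truncated at $\eps$. Indeed, a unit component of $b$ with singular value $\sigma$ contributes $\eps^2/(\sigma^2+\eps^2)$ to $\min J$, and $\min(1,\eps^2/\sigma^2)$ to the value of $J$ at the truncated solution.

\subsection{The threshold}

The inequality $\theta\le\eps$ is equivalent to $m\ge m_*(\eps)$, where
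\[
m_*(\eps)=\frac{\log(1/\eps)}{\log(\pi/2)}.
\]

We compare spline extension with the following problem. Fix any exponent $E$. A \emph{general linear system} consists of a non-singular matrix $G\in\Z^{K\times K}$ with $\nu$ non-zero entries and a vector $f\in\Z^K$, such that all entries of $G$, $f$ and $G^{-1}f$ are bounded by $K^E$. To solve it means to find $\tilde z$ with $\|G\tilde z-f\|_\infty\le K^{-E}$. This covers all integer systems with polynomially bounded entries and condition number.

We also need a class of uniformly smooth domains. For an integer $\ell\ge2$, the rounded cube
\[
\Omega_0=\Big\{t\in\R^d:\ \sum_{i=1}^d\big(|t_i-\tfrac12|-\tfrac18\big)_+^{\ell+1}\le8^{-\ell-1}\Big\}
\]
is convex and has a $C^\ell$ boundary. Let $\mathcal D(\ell,\lambda)$ consist of the domains $n\Psi(\Omega_0)\subset\Xi$, where $\Psi$ is a diffeomorphism within distance $\lambda>0$ of the identity in $C^\ell$.

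\begin{theorem}[The threshold degree]\label{thm:main}
Consider the discrete problem in a fixed dimension $d$, with the points $X$ and the data $b$ as input.
\begin{enumerate}
\item If $p+1\ge m_*(\eps)$, then for every $\Omega$, $q$ and $b$ an $\eps$-solution can be computed in $\OO(Mp^{2d}+Np^{4d})$ operations. The constant depends only on $d$.
\item Let $q=2$ and $\alpha<1$. Suppose that an algorithm uses a degree $1\le p(\eps)\le\alpha\,m_*(\eps)$ for all small $\eps$, and returns $\eps$-solutions for arbitrary data in $N^\gamma\eps^{-o(1)}$ operations, where $\gamma\ge1$.
\begin{enumerate}
\item If $d=2$ and it does so for all domains, then general linear systems can be solved in $K^{2\gamma+o(1)}$ operations.
\item If $d\ge3$ and it does so for all domains in some class $\mathcal D(\ell,\lambda)$, then general linear systems can be solved in $\nu^{\gamma d/(d-2)+o(1)}$ operations.
\end{enumerate}
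\end{enumerate}
\end{theorem}

We count arithmetic operations and comparisons. The reduction in part~2 involves only rational numbers of polylogarithmic length, so it is valid for bit operations as well.

To interpret part 2(a), let $\omega_{\rm mm}$ be the exponent of matrix multiplication, for which the bound $9/4$ was recently announced~\cite{omega}. Nested dissection solves the planar normal equations in $N^{\omega_{\rm mm}/2+o(1)}p^{\OO(1)}$ operations~\cite{lrt}. Below the threshold, any smaller exponent of $N$ would solve dense systems faster than matrix multiplication. For part 2(b), the best general bounds that we know for $\nu=\OO(K)$ are essentially quadratic, both in exact arithmetic and in bit operations~\cite{kelner}. Any exponent $\gamma<2-4/d$ would improve on them.

\section{Fast approximation above the threshold}\label{s:fast}

\subsection{The structure of the solution operator}

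The minimizer of $J$ is $x=Z^*b$ with $Z^*=(A^*A+\eps^2I)^{-1}A^*$. Define $F:\ell^2(\mathcal I)\oplus L^2(\mu)\to L^2(\mu)$ by $F(c,v)=Ac+\eps v$. All operators of interest are blocks of the orthogonal projection
\begin{equation}\label{eq:Pi}
\Pi=F^*(FF^*)^{-1}F=\begin{pmatrix}Z^*A&\eps Z^*\\ \eps Z&I-AZ^*\end{pmatrix}.
\end{equation}
For $U\subset\R^d$, let $1_U$ denote multiplication of both components by the indicator function of $U$. General results on band matrices~\cite{demko} show that $\Pi$ decays over a length of order $m/\eps$. We replace this length by
\[
\Lambda=m\,(1+\theta/\eps).
\]

\begin{theorem}\label{thm:local}
Let $\mu$ be any measure on $\Xi$ that satisfies~\eqref{eq:mu}, and let $p\ge1$ be arbitrary. If $U$ is an axis-parallel box and $V$ is a Borel set at distance at least $L$ from $U$, then
\[
\|1_U\Pi1_V\|\le8d\,e^{-L/(C\Lambda)}.
\]
\end{theorem}

\begin{proof}
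We conjugate by an exponential weight, following Combes and Thomas~\cite{combes}. Let $W_a$ multiply functions by $e^{at_1}$ and coefficients by $e^{al_1}$. Apply Theorem~\ref{thm:twist} in the first variable, and discard coefficients outside $\mathcal I$, which do not contribute on $\Xi$. This gives
\[
W_aAW_a^{-1}=A+A\mathcal M_a+\mathcal R_a,\qquad\|\mathcal M_a\|\le Cm|a|.
\]
Writing $t=(t_1,t')$ and $l=(l_1,l')$, the remainder is $\mathcal R_ac=\sum_{l'}r_{l'}(t_1)\phi_{l'}(t')$ with $r_{l'}=R_a\,c(\cdot,l')$. By convexity, $|\mathcal R_ac|^2\le\sum_{l'}|r_{l'}(t_1)|^2\phi_{l'}(t')$. We integrate cell by cell, using~\eqref{eq:mu}, \eqref{eq:cells} and $\max_{[j,j+1]}|r|^2\le2\|r\|^2_{H^1(j,j+1)}$, and obtain
\[
\|\mathcal R_ac\|^2\le2^d\sum_{l'}\|r_{l'}\|_{H^1(\R)}^2\le(Cm|a|\theta)^2\|c\|^2.
\]

The regularization term absorbs this remainder. Indeed,
\[
F_a:=W_aFW_a^{-1}=F(I+E_a),\qquad E_a(c,v)=(\mathcal M_ac,\ \eps^{-1}\mathcal R_ac),
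\]
and $\|E_a\|\le C\Lambda|a|$. Take $|a|=1/(C\Lambda)$ with $C$ so large that $\|E_{\pm a}\|\le\frac14$. The operator $F_0=(FF^*)^{-1/2}F$ satisfies $F_0F_0^*=I$, and
\begin{align*}
W_a\Pi W_a^{-1}&=F_{-a}^*(F_aF_{-a}^*)^{-1}F_a\\
&=(I+E_{-a})^*F_0^*\big[F_0(I+E_a)(I+E_{-a})^*F_0^*\big]^{-1}F_0(I+E_a).
\end{align*}
The operator in square brackets is within $9/16$ of the identity. Hence $\|W_a\Pi W_a^{-1}\|\le25/7<4$. This holds for both signs of $a$ and for every coordinate. The set $V$ splits into $2d$ parts, each of which is separated from $U$ by $L$ in one signed coordinate direction. Each part contributes at most $4e^{-|a|L}$.
\end{proof}

\subsection{An AZ algorithm without a first step}

Theorem~\ref{thm:local} holds for every measure, and therefore also for the restriction of $\mu$ to a patch. This leads to Algorithm~\ref{alg:local}, which consists of a single sweep in the spirit of the restricted additive Schwarz method~\cite{ras}.

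\begin{algorithm}[t]
\caption{Local spline extension}\label{alg:local}
\textbf{Input:} $\mu$, $b$, $p$, $\eps$ and an integer $L\ge m$\\
\textbf{Output:} an approximate minimizer $\tilde x=Z_L^*b$ of $J$
\begin{algorithmic}[1]
\State Partition $\mathcal I$ using the cubes $Q=Lk+[0,L)^d$, $k\in\Z^d$
\State For each $Q$, let $\mu_Q$ be the part of $\mu$ within distance $L$ of $Q$
\State Compute the minimizer $x_Q$ of $\|Tx-b\|^2_{L^2(\mu_Q)}+\eps^2\|x\|^2$
\State Set $\tilde x(l)\gets x_Q(l)$ for $l\in Q\cap\mathcal I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\mu$ satisfy~\eqref{eq:mu}, let $0<\delta\le2^{-d-1}\eps$ and let $L\ge C\Lambda\log(1/\delta)$. Then $\|Z_L^*-Z^*\|\le\delta$, the output of Algorithm~\ref{alg:local} is an $\eps$-solution, and
\begin{equation}\label{eq:az}
\|A-AZ_L^*A\|\le\eps,\qquad\|AZ_L^*\|\le2.
\end{equation}
In the discrete case the algorithm takes $\OO(Mm^{2d}+NL^{2d})$ operations.
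\end{theorem}

\begin{proof}
Let $A_Q$ and $Z_Q$ correspond to $\mu_Q$, and let $V$ be the set of points further than $L$ from $Q$. Subtracting the normal equations for $x=Z^*b$ and $x_Q$ gives
\[
(A_Q^*A_Q+\eps^2I)(x-x_Q)=A^*1_V(b-Ax).
\]
The right-hand side vanishes within distance $L-m/2$ of $Q$. Its entries beyond distance $L+m/2$ belong to zero columns of $A_Q$ and do not affect the solution in $Q$. Its remaining entries depend only on the residual in the set $Q^+$ of points within distance $2L$ of $Q$. Since $\eps^2(A_Q^*A_Q+\eps^2I)^{-1}=I-Z_Q^*A_Q$, Theorem~\ref{thm:local} for $\mu_Q$ yields
\begin{equation}\label{eq:patch}
\|1_Q(x-\tilde x)\|\le C\eps^{-2}e^{-L/(C\Lambda)}\,\|1_{Q^+}(b-Ax)\|.
\end{equation}
The sets $Q^+$ have bounded overlap and $\|b-Ax\|\le\|b\|$. Summing the squares of~\eqref{eq:patch} gives $\|x-\tilde x\|\le\delta\|b\|$.

It follows that $J(\tilde x)-J(x)\le(2^d+1)\delta^2\|b\|^2$, whereas
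\[
J(x)=\eps^2\big\langle(AA^*+\eps^2I)^{-1}b,b\big\rangle\ge\frac{\eps^2\|b\|^2}{2^d+1}.
\]
Thus $J(\tilde x)\le2J(x)$. The SVD shows that $\|A-AZ^*A\|\le\eps/2$ and $\|AZ^*\|\le1$, which gives~\eqref{eq:az}.

Each sample belongs to $\OO(1)$ patches and costs $\OO(m^{2d})$ operations in the assembly of their normal equations. If $n\ge L$, there are $\OO(N/L^d)$ patches, each with $\OO(L^d)$ non-zero columns, and Gaussian elimination costs $\OO(NL^{2d})$ in total. If $n<L$, there are $\OO(1)$ patches and it costs $\OO(N^3)\le\OO(NL^{2d})$.
\end{proof}

If $m\ge m_*(\eps)$, then $\Lambda\le2m$ and $\log(1/\eps)\le m$, so we can take $L=\OO(m^2)$. This proves part~1 of Theorem~\ref{thm:main}. By~\eqref{eq:az}, the system in the first step of the AZ algorithm, which dominates the cost in~\cite{splines}, has no singular values above $\eps$.

\subsection{A lower bound on the bandwidth}

The term $\theta/\eps$ in $\Lambda$ cannot be avoided by a different choice of dual.

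\begin{proposition}
Let $d=1$, $q=2$ and $X=(\Z+\frac12)\cap[0,n]$. Let $Z_L^*$ be any linear map that satisfies~\eqref{eq:az} and computes each coefficient from the data within distance $L\ge m$. If $n\ge C(L+\theta/\eps)$, then $L\ge\theta/(C\eps)$.
\end{proposition}

\begin{proof}
Let $u$ be a hat function of integer height $R$ and slopes $\pm1$, centred at $\lfloor n/2\rfloor$. By Theorem~\ref{thm:amplitude} it is the amplitude of a spline with $\|c\|\le CR^{3/2}/\theta$. By~\eqref{eq:half}, its samples equal $(-1)^k$ on the interval $U$ of length $R$ where $u$ decreases. Let $b$ equal these samples on $U$ and zero elsewhere, and put $y=AZ_L^*b$. Since $y$ samples a spline supported in $(0,n)$, we have $\sum_k(-1)^ky(k+\frac12)=0$.

At points of $U$ further than $2L$ from its ends, $y$ coincides with $AZ_L^*Ac$. These points contribute at least $R-CL-C\sqrt R\,\eps\|c\|$ to the sum. There are $\OO(L)$ other non-zero entries of $y$, and they depend on $\OO(L)$ entries of $b$. They contribute $\OO(L)$, because $\|AZ_L^*\|\le2$. Hence $R\le CL+C\eps R^2/\theta$, and we choose $R=\lfloor\theta/(2C\eps)\rfloor$.
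\end{proof}

\section{General linear systems below the threshold}\label{s:hard}

Equation~\eqref{eq:half} can be used in two ways. A line of zero samples at half-integers copies a value. If a few samples are left out, the same line adds up the values that were left out. We build linear systems from these two components.

\subsection{From linear systems to networks}

A \emph{network} of size $S\ge1$ in dimension $r\ge2$ is a family of axis-parallel segments with endpoints in $\{0,\dots,S\}^r$. Single points are allowed, with an assigned direction. Segments in the first coordinate direction are \emph{wires} and the others are \emph{adders}. We require that no two wires meet and that no two adders meet. The matrix $\Gamma$ of the network has entry $\Gamma(\sigma,w)=1$ if the adder $\sigma$ meets the wire $w$, and entry $0$ otherwise. The following construction uses standard ideas from systolic arrays~\cite{kung} and from routing on meshes.

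\begin{lemma}\label{lem:network}
Given a general linear system and $r\ge2$, one can construct a network of size $S=\OO(\nu^{1/(r-1)}\log K)$ and an integer vector $g$ with the following properties.
\begin{enumerate}
\item The system $\Gamma y=g$ has a solution with $\|y\|_\infty\le K^{\OO(1)}$.
\item For every $\tilde y$, its values $\tilde z$ on $K$ designated wires satisfy $\|G\tilde z-f\|_\infty\le K^{\OO(1)}\|\Gamma\tilde y-g\|_\infty$.
\end{enumerate}
For $r=2$ one can also achieve $S=\OO(K\log K)$. The construction takes $S^{r+o(1)}$ operations. The constants depend on $r$ and $E$.
\end{lemma}

\begin{proof}
\emph{Programs.} Consider registers that form a cubic mesh of dimension $r-1$. A \emph{round} is a set of operations $\xi\gets-\xi$ and $\xi\gets\xi+\xi'$ on disjoint sets of registers, where $\xi'$ is a neighbour of $\xi$. Subtractions take $\OO(1)$ rounds, and so do exchanges:
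\[
(\xi,\xi')\to(\xi+\xi',\xi')\to(\xi+\xi',\xi)\to(\xi',\xi).
\]
Adding $G_{ij}\xi$ to an output register takes $\OO(\log K)$ operations and one spare register that starts at zero. To see this, add $\xi$ and the spare register to each other alternately. This produces the Fibonacci multiples of $\xi$. Add or subtract those that make up $G_{ij}\xi$ to the output, and then undo the alternating additions.

We need a program that computes $Gz$ from the input $z$, with all other registers initially zero. We also need the linear map between the register contents at any two times to have norm $K^{\OO(1)}$.

For the dense construction with $r=2$, place $K$ input sites and $K$ output sites in a row, each with a spare register. Move the two groups through each other in $2K-1$ phases of exchanges of neighbouring sites. When input $j$ passes output $i$, add $G_{ij}z_j$ to it. Each phase has $\OO(\log K)$ rounds, so any part of a phase has norm $K^{\OO(1)}$. Up to a permutation, a sequence of complete phases only adds polynomially bounded multiples of the registers of input sites to the outputs. Its norm is therefore $K^{\OO(1)}$ as well.

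For the sparse construction, use $\OO(\nu)$ registers. Copy the inputs along binary trees, multiply by the entries of $G$, and sum along binary trees. This takes $\OO(\log K)$ stages of operations on disjoint pairs of registers. Before each stage we permute the registers so that these pairs become neighbours. On a mesh of fixed dimension and side $R$, any permutation can be performed in $\OO(R)$ phases of disjoint exchanges of neighbours~\cite{routing}. The schedule comes from edge colourings of regular bipartite multigraphs and from odd-even sorting on lines, and can be found in $R^{r+o(1)}$ operations. Here $R=\OO(\nu^{1/(r-1)})$. The norm bound holds because only $\OO(\log K)$ stages differ from permutations.

\emph{Networks.} We regard the first coordinate as time. The register at position $j$ owns the lines, or tracks, with transversal coordinates in $3j+\{0,1,2\}^{r-1}$. Between rounds, its value is held by a wire on the central track. A \emph{move} is an adder that joins the end of the current wire to the start of a new wire on another track. With right-hand side zero, it changes the sign of the value.

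Each round occupies three time steps. A negation consists of three moves along one axis: centre to left, left to right, and right to centre. For $\xi\gets\xi+\xi'$, move $\xi$ one track away from $\xi'$, prolong this adder so that it ends on the wire of $\xi'$, and then move back. The intermediate wire holds $-\xi-\xi'$ and the final one holds $\xi+\xi'$. All other tracks crossed by these adders are empty at that time. Single-point adders before the first round set the registers other than the inputs to zero, and single-point adders after the last round set the outputs to $f$. This defines $g$.

The history of the program with input $G^{-1}f$ proves the first property. Conversely, any $\tilde y$ is the history of a run with an error $\OO(\|\Gamma\tilde y-g\|_\infty)$ in each operation and in each initial and final condition. The norm bound gives the second property.
\end{proof}

\subsection{From networks to samples}

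Assume that $m\le3\log(1/\eps)$. By Theorem~\ref{thm:amplitude} we can choose $\Delta=\lceil C\log^3(1/\eps)\rceil$ such that
\begin{equation}\label{eq:tail}
\Delta\ge m,\qquad\sum_{|k|>\Delta}\big(|\chi(k)|+|h^{-1}(k)|\big)\le\eps.
\end{equation}
Put $P=16\Delta$ and enlarge the network by the map $k\mapsto Pk+(0,\frac12,\dots,\frac12)$. The images of integer points are called nodes, and a node on both a wire and an adder is a \emph{crossing}. We parametrize the line through a segment of direction $j$ by the coordinate $t_j$. A crossing then has an even integer parameter on its wire, and a parameter $k+\frac12$ with $k$ even on its adder.

For a segment with original parameter range $[k_-,k_+]$, define the even integers $\tau_\pm=Pk_\pm\pm2\Delta$ and the \emph{window} $[\tau_--2\Delta,\tau_++2\Delta]$. The set $Y\subset(\frac12\Z)^r$ and the data $b$ are as follows.
\begin{itemize}
\item On each wire, take all points of $\Z+\frac12$ in the window, with data $0$.
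\item On each adder $\sigma$, take all points of $\Z+\frac12$ in the window except the crossings, with data $0$. Also take $\tau_-$ with data $\rho g(\sigma)$, and $\tau_+$ with data $0$.
\end{itemize}
In the next theorem, $\lesssim$ hides a factor $C(SP)^C$.

\begin{theorem}\label{thm:encode}
The set $Y$ and the data $b$ have the following properties.
\begin{enumerate}
\item If $\Gamma y=g$, there is an $r$-variate spline $s=Tc$ with
\[
\max_Y|s-b|\lesssim\eps\|y\|_\infty,\qquad\sup_{(\frac12\Z)^r}|s|\lesssim\|y\|_\infty,\qquad\|c\|_\infty\lesssim\theta^{-1}\|y\|_\infty.
\]
\item Let $s=Tc$ be any $r$-variate spline with bounded coefficients, and let $\tilde y(w)$ be its value at the first node of the wire $w$. Then
\[
\|\Gamma\tilde y-g\|_\infty\lesssim\max_Y|s-b|+\eps\|c\|_\infty.
\]
\end{enumerate}
\end{theorem}

Only the first power of $\theta^{-1}$ appears, because each part of the construction oscillates in a single direction. This is why the two halves of Theorem~\ref{thm:main} meet.

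\begin{proof}
We first record a consequence of~\eqref{eq:half}, \eqref{eq:int} and~\eqref{eq:tail}. If a univariate spline is bounded by $\eta$ at all points of $\Z+\frac12$ within distance $\Delta$ of an even integer $k$, then
\begin{equation}\label{eq:read}
|s(k)-\rho u(k)|\le\sum_j|\chi(j)|\,|u(k-j)-u(k)|\le Cm^2\Delta\eta+2\eps\|u\|_\infty.
\end{equation}

\emph{Proof of statement 1.} By scaling, assume that $\|y\|_\infty\le1$. For each segment we define an amplitude $u$ that vanishes outside the window. In the window of a wire $w$, put $u=y(w)/\rho$. In the window of an adder $\sigma$, let $u(k)$ be the sum of $y(w)$ over the wires that cross it at a parameter larger than $k$. Then $u=g(\sigma)$ within distance $\Delta$ of $\tau_-$, and $u=0$ within distance $\Delta$ of $\tau_+$. In both cases $\|u\|_\infty\lesssim1$.

The univariate spline with this amplitude has coefficients $\lesssim\theta^{-1}$, and its values on $\frac12\Z$ are $\lesssim1$. By~\eqref{eq:half} and~\eqref{eq:read}, it matches the data on its own line, and takes the value $y(w)$ at every crossing on a wire $w$, up to errors $\lesssim\eps$. We discard the coefficients further than $\Delta$ from the window. By~\eqref{eq:tail} they are $\lesssim\eps$, so all these properties persist. For a segment $\sigma$ of either kind, call the result $s_\sigma$.

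For $\tau\in\frac12\Z$, the spline $\beta_\tau=\beta(\cdot-\lfloor\tau\rfloor)/\beta(\tau-\lfloor\tau\rfloor)$ equals $1$ at $\tau$ and has a single coefficient, which is at most $m$. Let $j(\sigma)$ be the direction of $\sigma$, and let $\sigma_i$, $i\ne j(\sigma)$, be its constant coordinates after enlargement. Define
\[
s(t)=\sum_\sigma s_\sigma(t_{j(\sigma)})\prod_{i\ne j(\sigma)}\beta_{\sigma_i}(t_i)-\sum_vy(w_v)\prod_{i=1}^r\beta_{v_i}(t_i),
\]
where $v$ runs over the crossings and $w_v$ is the wire through $v$. The second and third bounds follow at once.

The term and the samples that belong to $\sigma$ lie within distance $5\Delta+m<P/2$ of that segment, and disjoint segments are at least $P$ apart. At the samples of $\sigma$, the only contributions therefore come from $\sigma$ itself, from the segments $\sigma'$ that cross it, and from those crossings $v$. On the line of $\sigma$, with $j=j(\sigma)$, the terms of $\sigma'$ and $v$ add up to
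\[
\big(s_{\sigma'}(v_{j(\sigma')})-y(w_v)\big)\,\beta_{v_j}(t_j),
\]
whose size is $\lesssim\eps$. This proves the first bound.

\emph{Proof of statement 2.} Write $\approx$ for equality up to an error $\lesssim\max_Y|s-b|+\eps\|c\|_\infty$. The restriction of $s$ to an axis-parallel line is a univariate spline whose coefficients are convex combinations of entries of $c$. Its amplitude is thus bounded by $m\|c\|_\infty$.

On a wire $w$, equation~\eqref{eq:half} shows that $u(k)\approx u(k')$ throughout the window. By~\eqref{eq:read}, $s\approx\tilde y(w)$ at all its nodes. On an adder $\sigma$, \eqref{eq:read} and the lower bound on $\rho$ give $u(\tau_-)\approx g(\sigma)$ and $u(\tau_+)\approx0$. Summing~\eqref{eq:half}, we conclude that
\[
g(\sigma)\approx u(\tau_-)-u(\tau_+)=\sum_{k=\tau_-}^{\tau_+-1}(-1)^ks(k+\tfrac12)\approx\sum_w\Gamma(\sigma,w)\tilde y(w).\qedhere
\]
\end{proof}

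\subsection{From samples to domains}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
Given a general linear system, put $\eps=K^{-E'}$ with a large integer constant $E'$ to be chosen last. For large $K$, the assumption on the degree gives
\[
m\le3\log(1/\eps),\qquad\eps/\theta\le\tfrac\pi2\,\eps^{1-\alpha}.
\]
Since $P=\OO(\log^3K)$, the exponents in all factors $K^{\OO(1)}$ below are independent of $E'$ once $K$ is large.

\emph{Planar domains.} Take the network of size $S=\OO(K\log K)$ from Lemma~\ref{lem:network}, and translate $Y$ by an integer vector into the middle of a box of side $n=\OO(SP)$. Then $N=K^{2+o(1)}$. Let $\Omega$ be a union of small discs around the points of $Y$, so that $X=Y$. The discs may be joined by thin strips that avoid the grid if a connected domain is wanted.

The first statements of Lemma~\ref{lem:network} and Theorem~\ref{thm:encode} show that $(\min J)^{1/2}\le K^{\OO(1)}\eps^{1-\alpha}$. Every $\eps$-solution $x$ therefore satisfies
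\[
\max_Y|Tx-b|+\eps\|x\|_\infty\le K^{\OO(1)}\eps^{1-\alpha}.
\]
By the second statements, the values of $Tx$ at $K$ known nodes form a vector $\tilde z$ with $\|G\tilde z-f\|_\infty\le K^{\OO(1)}\eps^{1-\alpha}$. This is at most $K^{-E}$ if $E'$ is large enough. The assumed algorithm takes $K^{2\gamma+o(1)}$ operations, and all other steps take $N^{1+o(1)}$.

\emph{Smooth domains.} Take the network in dimension $r=d-1$, of size $S=\nu^{1/(d-2)+o(1)}$. The top face of $n\Omega_0$ is $[\frac{3n}8,\frac{5n}8]^{d-1}\times\{\frac{3n}4\}$. Choose an even $n=\OO(SP)$ such that, after an integer translation of $Y$, the set $Y_*=Y\times\{\frac{3n}4\}$ lies in the relative interior of this face. Then $N=\nu^{d/(d-2)+o(1)}$.

Let $\zeta$ be a smooth function of compact support that is negative on $Y_*$, positive at the other grid points of $\Xi$ at height $\frac{3n}4$, and zero at all remaining grid points. Define
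\[
\Omega=\big\{t:\ (t_1,\dots,t_{d-1},t_d+\lambda'\zeta(t))\in n\Omega_0\big\}.
\]
For small enough $\lambda'>0$ this domain belongs to $\mathcal D(\ell,\lambda)$. Its sample set consists of $Y_*$ and the grid points of $n\Omega_0$ below the top face. This set can be listed in $N^{1+o(1)}$ operations, without computing $\zeta$ or $\lambda'$. We use the data $b$ on $Y_*$ and zero elsewhere.

Apply Theorem~\ref{thm:onesided} with $\eta=\eps^{(1-\alpha)/2}$ and $C_0=6/(1-\alpha)$, so that $\kappa$ depends only on $\alpha$. Suppose first that $\frac{3n}4-t_*$ is an integer, and let $s$ be the spline from statement~1 of Theorem~\ref{thm:encode}. Consider the $d$-variate spline
\[
s(t_1,\dots,t_{d-1})\,\psi(t_d-\tfrac{3n}4+t_*).
\]
Up to factors $K^{\OO(1)}$, its residual is at most $\eps$ on $Y_*$ and at most $\eta^\kappa$ at the lower grid points, and its coefficients are at most $1/(\theta\eta)$. As $\eps/(\theta\eta)\le\frac\pi2\eta$, we get
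\[
(\min J)^{1/2}\le K^{\OO(1)}\eps^{\kappa(1-\alpha)/2}.
\]
For an $\eps$-solution $x$, the restriction of $Tx$ to the plane $t_d=\frac{3n}4$ is an $r$-variate spline with coefficients bounded by $\|x\|_\infty$. We apply statement~2 of Theorem~\ref{thm:encode} to it, and conclude as in the planar case.

The number $\frac{3n}4-t_*$ is an integer for one of any two consecutive even values of $n$. We run the algorithm for both and keep the vector $\tilde z$ with the smaller residual. The total cost is $\nu^{\gamma d/(d-2)+o(1)}$.
\end{proof}

\section{Approximation accuracy at the threshold}\label{s:accuracy}

So far we have only considered the residual. The error between the samples can be controlled under a mild condition on the domain. Let $\Omega=n\Omega_1$, where $\Omega_1\subset[0,1]^d$ is compact and satisfies an interior cone condition: each of its points is the vertex of a convex circular cone in $\Omega_1$ with fixed radius and aperture. In this section, constants may also depend on that radius and aperture.

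\begin{theorem}\label{thm:accuracy}
Let $m=\lceil m_*(\eps)\rceil$, $q\ge Cm$, $n\ge Cm$ and $L\ge Cm^2$. Let $\tilde x$ be the output of Algorithm~\ref{alg:local} for the samples of a bounded function $f$ on $\Omega$. Then
\begin{equation}\label{eq:accuracy}
\sup_\Omega|f-T\tilde x|\le C(qm)^{d/2}\inf_z\Big(\sup_\Omega|f-Tz|+\eps\|z\|_\infty\Big).
\end{equation}
Suppose in addition that $f(t)=f_1(t/n)$, where $f_1$ is holomorphic and bounded by $1$ on the union of the polydiscs of radius $R$ around the points of $\Omega_1$. If $n\ge12m/R$, then the infimum is at most $C\eps$.
\end{theorem}

\begin{proof}
\emph{A sampling inequality.} We combine local polynomial approximation, used for a similar purpose in~\cite{shadrin}, with the standard norming set argument on cones~\cite[Chapter 3]{wendland}. Let $s=Tc$ and $t\in\Omega$, and take a cone $U\subset\Omega$ with vertex $t$ and radius $r_0=p/(8ed)$. The Taylor polynomial $s_0$ of total degree $p-1$ at $t$ satisfies
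\[
\max_U|s-s_0|\le\frac{(2dr_0)^p}{p!}\|c\|_\infty\le4^{-p}\|c\|_\infty\le\eps\|c\|_\infty.
\]
Markov's inequality for convex bodies~\cite{markov} states that $|\nabla s_0|\le4p^2\max_U|s_0|/\operatorname{width}(U)$ on $U$. Shrinking $U$ towards the centre of an inscribed ball shows that every point of $U$ is within $C/q$ of $U\cap X$. Since the width is proportional to $p$ and $q\ge Cm$, we get $\max_U|s_0|\le2\max_{U\cap X}|s_0|$. Hence
\begin{equation}\label{eq:sampling}
\sup_\Omega|Tc|\le2\max_X|Tc|+2\eps\|c\|_\infty.
\end{equation}

\emph{The error bound.} Fix $z$, let $\mathcal E$ be the expression in brackets in~\eqref{eq:accuracy}, and let $x$ minimize $J$. From~\eqref{eq:Pi} we find that
\[
\Pi(\eps z,\,b-Az)=(\eps x,\,b-Ax).
\]
We apply Theorem~\ref{thm:local} to a unit cell and to the shells of thickness $m$ around it. Since $\Lambda\le2m$, the norm of $(\eps x,b-Ax)$ on that cell is at most
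\[
C\sum_{j\ge0}e^{-j/C}\big((j+1)m\big)^{d/2}\mathcal E\le Cm^{d/2}\mathcal E.
\]
Thus $\eps\|x\|_\infty\le Cm^{d/2}\mathcal E$ and $\max_X|f-Tx|\le C(qm)^{d/2}\mathcal E$. Inequality~\eqref{eq:sampling} with $c=x-z$ proves~\eqref{eq:accuracy} for $x$. By~\eqref{eq:patch},
\[
\|x-\tilde x\|_\infty\le C\eps^{-2}e^{-L/(Cm)}(Lm)^{d/2}\mathcal E\le C\mathcal E,
\]
so it holds for $\tilde x$ as well.

\emph{Analytic functions.} Write $\big(\frac{\tau/2}{\sinh(\tau/2)}\big)^m=\sum_ka_k\tau^k$. For $l$ at distance less than $m/2$ from $\Omega$, put
\[
z(l)=\sum_{0\le k_1,\dots,k_d\le p}a_{k_1}\cdots a_{k_d}\,\partial^kf(l),
\]
and let $z(l)=0$ otherwise. This classical quasi-interpolant reproduces polynomials of degree $p$ on $\Omega$, because $\sum_lg(l)\beta(\cdot-l)=\beta\star g$ for univariate polynomials $g$ of that degree~\cite{schoenberg}. The generating function is bounded by $e^{m|\tau|}$ for $|\tau|\le1$. Cauchy's estimate on $|\tau|=k/m$ gives $k!\,|a_k|\le(em)^k$. Therefore $|z(l)|$ is at most $2^d$ times the supremum of $|f|$ on the polydisc of radius $2em$ around $l$.

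For $t\in\Omega$, all these polydiscs with $\phi_l(t)\ne0$ lie in the polydisc of radius $6m\le nR/2$ around $t$. There, $f$ differs from its Taylor polynomial of total degree $p$ at $t$ by at most $2^{1-m}$. It follows that $|f(t)-Tz(t)|\le2^{d+1-m}\le2^{d+1}\eps$ and $\|z\|_\infty\le2^d$.
\end{proof}

With $q$ and $n$ proportional to $m$, the error for a fixed analytic function is $\OO(\eps\log^d(1/\eps))$, and there are $qn=\OO(\log^2(1/\eps))$ samples per direction. Taking $z=0$ in~\eqref{eq:accuracy} shows that errors in the data are amplified by $\OO(\log^d(1/\eps))$ at most. The convergence is thus stable and root-exponential. The exponent $\frac12$ in this rate cannot be improved by a stable method based on equispaced samples, even on an interval~\cite{ptk}.

\section{Concluding remarks}

The regularized spline extension problem is governed by the ratio of $(2/\pi)^{p+1}$ to $\eps$. When this ratio is at most one, the regularization hides the knots, and the solution is local on every domain. When it is a positive power of $1/\eps$, splines that oscillate at the Nyquist frequency can carry and add numbers over long distances. For $d\ge3$, one layer of grid points at a smooth boundary then suffices to represent a general linear system.

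These results are asymptotic, and we report no experiments. For $\eps=10^{-8}$ the threshold degree is $40$, and Algorithm~\ref{alg:local} only gains over a global solve when $n$ is large compared with $p^2$, as it may be for highly oscillatory functions. Faster local solvers would be needed to make it practical.

The reduction leaves room for fast methods of low degree. It uses arbitrary data and a parameter $\eps=N^{-\OO(1)}$ with a large exponent, so it says nothing about methods that only aim at the discretization error for smooth functions. It gives no obstruction for smooth domains in dimensions up to four, which include the smooth examples in~\cite{splines}, and its smooth domains have an almost flat face. We have also not established a corresponding reduction for the continuous problem.

\appendix
\section{Estimates for univariate splines}\label{app}

\subsection{Multiplication by exponentials}

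Let $w(\omega)=\hat\beta(\omega)$ for $|\omega|\le\pi$, and $w(\omega)=(2/|\omega|)^m$ for $|\omega|\ge\pi$. Then $w\ge\theta$ in the first range, and $w(\omega)\le\theta\pi^2/\omega^2$ in the second. We claim that
\begin{equation}\label{eq:majorant}
|\hat\beta(\zeta)|\le Cw(\omega)\qquad\text{for real }\omega\text{ and complex }\zeta\text{ with }|\zeta-\omega|\le2/m.
\end{equation}
For $|\omega|\le\pi$ this holds because the logarithmic derivative of $\sin(\zeta/2)/(\zeta/2)$ is bounded on $|\zeta|\le\pi+1$. For $|\omega|\ge\pi$ it follows from $|\sin(\zeta/2)|\le e^{1/m}$ and $|\zeta|\ge|\omega|(1-\frac2{\pi m})$.

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
The Fourier transform of $(e^{at}-1)\beta(t)$ is $e_a(\omega)=\hat\beta(\omega+ia)-\hat\beta(\omega)$. By~\eqref{eq:majorant} and Cauchy's estimate, $|e_a|\le Cm|a|w$. Let $M_a$ be the Fourier multiplier whose $2\pi$-periodic symbol $\hat M_a$ equals $e_a/\hat\beta$ on $(-\pi,\pi)$. Its norm is at most $Cm|a|$.

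The Fourier transform of $R_ac$ is $\hat c\,(e_a-\hat M_a\hat\beta)$, where $\hat c(\omega)=\sum_lc(l)e^{-il\omega}$. The second factor vanishes on $(-\pi,\pi)$, and is at most $Cm|a|\theta/\omega^2$ elsewhere. As $\hat c$ is periodic,
\[
\|R_ac\|_{H^1(\R)}^2\le(Cm|a|\theta)^2\int_{|\omega|\ge\pi}\frac{1+\omega^2}{\omega^4}|\hat c(\omega)|^2\,d\omega\le(Cm|a|\theta)^2\|c\|^2.\qedhere
\]
\end{proof}

\subsection{The amplitude}

By Poisson summation, the symbols of the two sampled B-splines are
\begin{align*}
B(\omega)&=\sum_k\beta(k)e^{-ik\omega}=\sum_k\hat\beta(\omega+2\pi k),\\
D(\omega)&=\sum_k\beta(k+\tfrac12)e^{-i(k+1/2)\omega}=\sum_k(-1)^k\hat\beta(\omega+2\pi k).
\end{align*}
These identities extend to complex $\omega$. The symbol of $h$ is the even trigonometric polynomial $H(\omega)=D(\omega)/(2\cos\frac\omega2)$.

\begin{proof}[Proof of Theorem~\ref{thm:amplitude}]
Let $0<\omega<\pi$. Pairing the terms $k$ and $-k-1$ gives
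\[
D(\omega)=\hat\beta(\omega)\,\omega^m\sum_{k\ge0}(-1)^{k(m+1)}v_k,\qquad v_k=m\int_\omega^{2\pi-\omega}(2\pi k+\tau)^{-m-1}\,d\tau.
\]
The $v_k$ are positive and decreasing, and $v_1\le v_0/8$ because $2\pi+\tau\ge2\tau$. The sum is therefore at least $\frac78v_0$. Furthermore, $\omega^mv_0=1-(\frac\omega{2\pi-\omega})^m\ge1-\frac\omega\pi$ and $2\cos\frac\omega2\le\pi-\omega$. We conclude that
\begin{equation}\label{eq:Hlower}
H(\omega)\ge\tfrac14\hat\beta(\omega)\ge\tfrac14\theta,\qquad|\omega|\le\pi.
\end{equation}
This gives the inverse and its norm.

Next, fix $\omega\in[-\pi,\pi]$. Summing~\eqref{eq:majorant} shows that $|B(\zeta)|+|D(\zeta)|\le C\hat\beta(\omega)$ for $|\zeta-\omega|\le2/m$. One of the circles of radius $1/m$ and $2/m$ around $\omega$ keeps a distance $1/(2m)$ from the zeros of $\cos\frac\zeta2$. By the maximum principle, $|H(\zeta)|\le Cm\hat\beta(\omega)$ for $|\zeta-\omega|\le1/m$. Cauchy's estimate gives $|H'(\zeta)|\le Cm^2\hat\beta(\omega)$ for $|\zeta-\omega|\le1/(2m)$. Together with~\eqref{eq:Hlower}, this yields $|H(\omega+i\tau)|\ge\frac18\hat\beta(\omega)$ for $|\tau|\le1/(Cm^2)$.

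In this strip, the periodic functions $\theta/H$ and $B/H$ are analytic and bounded by $C$. Their Fourier coefficients are thus bounded by $Ce^{-|k|/(Cm^2)}$. Let $\chi$ have the symbol $(B/H)(\omega+\pi)$. Then~\eqref{eq:int} holds and $\rho=B(\pi)/H(\pi)\le C$. Finally, $H(\pi)\le Cm\theta$ and
\[
B(\pi)=2\theta\sum_{k\ge0}(-1)^{km}(2k+1)^{-m}\ge\theta,
\]
so $\rho\ge1/(Cm)$.
\end{proof}

\subsection{One-sided splines}

We use Szeg\H{o}'s inequality~\cite{szego}: the $m\times m$ Toeplitz matrix with a positive continuous symbol $\varphi$ has determinant at least $\exp\big(\frac m{2\pi}\int_{-\pi}^\pi\log\varphi\big)$.

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
Consider the B-splines $\beta(\cdot-l)$ with $l=1,\dots,m$. There are fewer than $4m$ points $t_1<t_2<\cdots$ of $\frac12\Z$ at which any of them is non-zero. Define vectors $a_j=(\beta(t_j-l))_{l=1}^m$ and matrices $G_j=I+\eta^{-2}\sum_{i\le j}a_ia_i^*$. Then
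\[
\frac{\det G_j}{\det G_{j-1}}=1+\lambda_j,\qquad\lambda_j=\eta^{-2}a_j^*G_{j-1}^{-1}a_j.
\]
The last of these matrices is a Toeplitz matrix with symbol $\varphi=1+\eta^{-2}(B^2+D^2)\ge1$.

Put $\omega_0=(2C_0)^{-1/2}$. For $|\omega|\le\omega_0$ we have $\hat\beta(\omega)\ge e^{-m\omega^2}\ge\eta^{1/2}$. By~\eqref{eq:Hlower}, $D\ge\frac14\eta^{1/2}$ and hence $\varphi\ge1/(16\eta)$ on this interval. The determinant is therefore at least $(16\eta)^{-m\omega_0/\pi}$. For $\eta<1/16$ it follows that some $j$ satisfies $1+\lambda_j\ge(16\eta)^{-\omega_0/(4\pi)}$. With $\kappa=\omega_0/(10\pi)$ and $\eta$ small enough, this gives $\lambda_j\ge\eta^{-2\kappa}$.

Let $\psi$ be the spline with coefficients $c=G_{j-1}^{-1}a_j/(\eta^2\lambda_j)$. Then $\psi(t_j)=1$ and
\[
\eta^2\|c\|^2+\sum_{i<j}\psi(t_i)^2=\eta^2c^*G_{j-1}c=\frac1{\lambda_j}\le\eta^{2\kappa}.
\]
The spline vanishes at the grid points before $t_1$. An integer translation moves $t_j$ to $0$ or $\frac12$.
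\end{proof}

\end{document}
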